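# MINIMAX REGRET FOR HIGH-DIMENSIONAL *A*-LEARNING WITHOUT STRICT POSITIVITY

Claude

*Autonomous unpublished manuscript*

A dynamic treatment regime is usually learned from patients who were treated in some other way. In the theory of high-dimensional *A*-learning of Shi, Fan, Song and Lu (2018), covariates are sub-Gaussian, propensity scores are modeled by logistic regression, and contrasts are modeled as sparse linear functions with bounded densities. These conditions refer to the observed law, and none keeps the propensity scores away from zero.

We determine how small the regret can be under such conditions when the contrast models are correct. Let $N=n/\{s\log(ep/s)\}$, and let $a^2$ be the variance proxy of the linear predictor in the propensity score. For a fixed number $T\ge2$ of stages and known logistic scores, the minimax regret is $N^{-1}\exp\{(T-1)a\sqrt{\log N}\}$, up to powers of $\log n$. The two-stage value bound stated by Shi et al. cannot hold without a further assumption, even when all working models are correct. A probit link costs a power of $N$, and an unrestricted first-stage score rules out uniform consistency. For growing $T$, known logistic scores and $s\log p=n^{o(1)}$, the regret exponent falls from $1$ to $1/2$ as $T$ rises to $\sqrt{\log n}/a$, and the threshold for consistency is $\log n\sim(\sqrt2\,aT\log T)^{2/3}$. The lower bounds also apply to unknown scores. The estimator attaining them uses exhaustive search.

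*MSC2020 subject classifications.* Primary 62C20; secondary 62D20, 62J07.

*Key words and phrases.* *A*-learning, dynamic treatment regime, margin condition, minimax lower bound, positivity.

## 1. Introduction.

The care of a chronic illness involves a series of decisions, each of which changes the state in which the patient meets the next one. A dynamic treatment regime supplies a rule for every decision. Its regret is the amount by which its mean outcome falls short of the best attainable mean outcome.

*A*-learning [Murphy (2003), Robins (2004)] estimates a regime by modeling the contrasts between treatments. Shi, Fan, Song and Lu (2018), hereafter SFSL, extended it to very many covariates. They derived doubly robust error bounds for the contrast coefficients. Their Theorem 7.2 then states that, with correct contrast models, the two-stage regret is at most the square of those error bounds, up to logarithms.

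Such a quadratic relation comes from a margin condition, which says that few patients lie near the decision boundary [Audibert and Tsybakov (2007), Qian and Murphy (2011)]. With several stages, the relevant patients are those produced by the new regime. Hu, Kallus and Uehara (2021) impose the margin condition under the laws that the regimes induce. SFSL impose it under the observed law. For a fixed number of stages the distinction is harmless if propensity scores are bounded away from zero and one. This strict positivity is demanding in high dimensions [D'Amour et al. (2021)], and it fails for every nonconstant logistic model with Gaussian covariates.

Weak overlap has been studied mainly for one decision. Khan and Tamer (2010) showed that the tails of the covariates and of the link govern the rates of inverse weighted estimators. Mou et al. (2023) and Jin et al. (2022) give optimality results for evaluation and for policy learning without uniform overlap. Kpotufe and Martinet (2021) quantify a related loss in classification under covariate shift. For several decisions, Sakaguchi (2024) examines weak overlap numerically, and Lewis and Syrgkanis (2020) give error bounds for g-estimation that can be exponential in the number of stages. Wang, Foster and Kakade (2020) prove exponential lower bounds for linear value functions when only the feature covariance is controlled. To our knowledge, the minimax regret under the conditions of SFSL has not been determined, even for two stages.

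In this paper we find it, for fixed and for growing numbers of stages. The analysis has three parts.

First, we quantify how overlap deteriorates. Sub-Gaussian tails allow a history of observed probability $e^{-L}$ to carry a linear predictor of size $a\sqrt{2L}$. Under the logistic link, the next treatment can then have probability about $e^{-a\sqrt{2L}}$. Thus $\sqrt L$, rather than $L$, can grow linearly with the stage. This yields a regret bound for any estimator of the contrasts.

Second, we show that this loss is real. We construct a stationary Markov chain with standard normal covariates in which the patients who benefit most are the least likely to be treated. The optimal regime carries these patients to a decision boundary near which the data contain almost no one. A two-stage version contradicts Theorem 7.2 of SFSL.

Third, when there are many stages, the same mechanism can conceal the contrasts themselves. We give a lower bound and an estimator that identify the logarithm of the required sample size, including its leading constant.

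Section 2 gives the model. Section 3 treats two-stage studies. Sections 4 and 5 treat fixed and growing numbers of stages, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Model and conditions.

We observe $n$ independent copies of
$$O=(X_1,A_1,\ldots,X_T,A_T,Y),$$
where $T\ge2$, $A_t\in\{0,1\}$ and large $Y$ is desirable. The vector $X_t\in\mathbb R^p$ contains the covariates used at stage $t$, and may repeat earlier covariates and treatments. Shorter vectors can be padded with independent standard normal variables. Write $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$ and $\pi_t=P(A_t=1\mid H_t)\in(0,1)$.

For a possibly randomized regime $d$, let $P^d$ be the law obtained by replacing the $\pi_t$ with the rules of $d$, and let $W^d=dP^d/dP$. Under consistency and sequential randomization, $P^d$ is the counterfactual law. Starting from $V_{T+1}=Y$, define the baseline $h_t$, contrast $C_t$ and value $V_t$ by
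$$\mathrm E(V_{t+1}\mid H_t,A_t)=h_t+A_tC_t,\qquad V_t=h_t+(C_t)_+.$$
The regret is $\operatorname{Reg}(d)=\mathrm EV_1-\mathrm E^dY$.

Let $\|f\|_{\psi_2}=\inf\{u>0:\mathrm E\exp(f^2/u^2)\le2\}$. The link $F$ is either the logistic distribution function or the standard normal distribution function $\Phi$. Fix $a>0$, a sufficiently large constant $\omega$, and $2\le s\le p$. The following conditions are imposed for every $t$.

**CONDITION 1.** For all unit vectors $v$, $\mathrm E(v^\top X_t)^2\ge\omega^{-2}$ and $\|v^\top X_t\|_{\psi_2}\le\omega$.

**CONDITION 2.** $\pi_t=F(X_t^\top\alpha_t)$ for an $s$-sparse $\alpha_t$, and $P(|X_t^\top\alpha_t|>x)\le2\exp\{-x^2/(2a^2)\}$ for all $x>0$.

**CONDITION 3.** $C_t=X_t^\top\beta_t$ for an $s$-sparse $\beta_t$ with $\|\beta_t\|_2\le\omega$. Also, $\|Y\|_{\psi_2}\le\omega T$.

**CONDITION 4.** Under $P$, $C_t$ has a density bounded by $\omega$.

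**REMARK 2.1.** Condition 1 is the design assumption (6.1)–(6.2) of SFSL with a well-conditioned second-moment matrix. Condition 4 corresponds to their Conditions 4 and 10. If the $\|\alpha_t\|_2$ are bounded, the tail bound in Condition 2 follows from Condition 1 for some $a$. For centered Gaussian covariates one may take $a^2=\max_t\operatorname{var}(X_t^\top\alpha_t)$. The factor $T$ in Condition 3 lets every stage have an effect of order one.

For $b=(b_1,\ldots,b_T)$, put
$$\mu_t(b)=(X_t^\top b_t)_+-A_tX_t^\top b_t\ge0,\qquad Y(b)=Y+\sum_{t=1}^T\mu_t(b).$$
Note that $|\mu_t(b)-\mu_t(b')|\le|X_t^\top(b_t-b_t')|$. Since $\mu_t(\beta)=V_t-\mathrm E(V_{t+1}\mid H_t,A_t)$, telescoping gives the identities of Murphy (2003): for every $d$,
$$\mathrm E^dY(\beta)=\mathrm EV_1,\qquad \operatorname{Reg}(d)=\sum_{t=1}^T\mathrm E^d\mu_t(\beta).\tag{2.1}$$
Integrability under $P^d$ follows from (A.2) below.

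The minimax regret is
$$\mathcal R_n=\inf_{\hat d}\sup_P\mathrm E\operatorname{Reg}(\hat d),$$
where $P$ ranges over the laws satisfying Conditions 1–4. *The procedure $\hat d$ may use the true $\alpha_1,\ldots,\alpha_T$.* Lower bounds on $\mathcal R_n$ therefore hold also when these must be estimated.

Positive constants $c$ and $C$ may change between occurrences. They depend only on $(a,\omega)$ for the logistic link, and on $(a,\omega,T)$ for the probit link.

## 3. Lower bounds for the value function in two-stage studies.

We start in the setting of SFSL, where the second-stage covariate vector is the entire history.

**THEOREM 3.1.** *Let $a>0$ and $n\ge3$. In each case below there are two-stage laws $P_+$ and $P_-$ with these properties:*

- *$X_1\sim N(0,1)$, and $X_2\in\mathbb R^5$ contains $(X_1,A_1)$.*
- *Conditions 1, 3 and 4 hold with $s=2$ and $\omega$ depending only on $a$.*
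- *Both baselines are linear, $\pi_2=1/2$, and the outcome error is independent and standard normal.*
- *The baselines and propensity scores are the same under $P_+$ and $P_-$.*

*Every estimated regime satisfies $\max_\pm\mathrm E_\pm\operatorname{Reg}(\hat d)\ge r_n$, where:*

a. *if $\pi_1=1/(1+e^{aX_1})$, then $r_n=c\,n^{-1}\exp(a\sqrt{\log n})$;*

b. *if $\pi_1=\Phi(-aX_1)$, then $r_n=c\,n^{-(2+a^2)/(2+2a^2)}(\log n)^{-C}$;*

c. *for a suitable $\pi_1$, depending on $n$ and taking values in $(0,1)$, $r_n=c$.*

**REMARK 3.1.** After the coordinates are rescaled, these laws meet the distributional assumptions of Theorem 7.2 of SFSL, with $\sigma_0=\tau_0=0$ in their notation. All six working models are correct in case (a). Only the first-stage propensity model is wrong in (b) and (c), which their double robustness permits. Their other conditions concern preliminary estimates and sample Gram matrices, which here have fixed dimension. The limits of the nuisance estimates may even be handed to the procedure.

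With tuning parameters equal to $n^{-1/2}$ times powers of $\log n$, their inequality (7.11) would give regret $n^{-1}(\log n)^{C}$. Theorem 3.1 excludes this in all three cases. By (c), double robustness of the coefficients does not extend to the regret.

**REMARK 3.2.** The step that fails is the value decomposition in Section 7.3 of SFSL. It averages the second-stage loss over the observed law, whereas (2.1) averages it over the law induced by the estimated first-stage rule. This issue does not affect their Theorems 6.1, 6.2 and 7.1.

## 4. Minimax regret for a fixed number of stages.

Define
$$\rho_T(N)=\begin{cases}N^{-1/2}\exp\Big[-\tfrac12\big\{\sqrt{\log N}-(T-1)a\big\}_+^2\Big],&\text{logistic link},\\[4pt] N^{-1/2}\,N^{-(1+a^2)^{1-T}/2},&\text{probit link}.\end{cases}$$
For the logistic link we keep track of $T$, so that the bounds can be reused in Section 5.

### 4.1. *Lower bound.*

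**THEOREM 4.1.** *Let $N=n/\{s\log(ep/s)\}\ge3$. Then*
$$\mathcal R_n\ge\begin{cases}\exp\{-C\min(T,\sqrt{\log N})\}\,\rho_T(N),&\text{logistic link},\\ c(\log N)^{-C}\rho_T(N),&\text{probit link}.\end{cases}$$
*The bounds hold already for one known joint law of the covariates and treatments, which does not depend on $n$ and has $X_t\sim N(0,I_p)$ at every stage.*

### 4.2. *From estimation error to regret.*

Let
$$\Psi(L)=L-\log F(-a\sqrt{2L}),$$
and let $\Psi_m$ be its $m$-fold composition, with $\Psi_0(u)=u$. For $u>0$ and a window of consecutive stages $t_1,\ldots,t_m$, define
$$\mathcal E_j=\Big\{|X_{t_j}^\top\alpha_{t_j}|>a\sqrt{2\Psi_{j-1}(u)}\Big\}.$$
Call a regime *stopped* if it uses the observed assignment mechanism outside the window, and also from the first stage $t_j$ at which $\mathcal E_j$ occurs onward.

**LEMMA 4.1.** *Assume Condition 2, and let $d$ use the observed assignment mechanism outside the window. Then $P^d(\bigcup_j\mathcal E_j)\le2me^{-u}$, and every event $\mathcal E$ satisfies*
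$$P^d(\mathcal E)\le e^{-u}\big\{2m+e^{\Psi_m(u)}P(\mathcal E)\big\}.\tag{4.1}$$
*If $d$ is stopped, then $W^d\le e^{\Psi_m(u)}$.*

**THEOREM 4.2.** *Assume Conditions 1–4. Let $N\ge3$ be any number such that $\max_t\|b_t-\beta_t\|_2^2\le1/N$. The regime with rules $I(X_t^\top b_t>0)$ has regret at most $(T\log N)^C\rho_T(N)$.*

**REMARK 4.1.** Theorem 4.2 applies to any estimator, including one based on estimated propensity scores. Under Conditions 1–4, it can be combined with the coefficient bounds of SFSL in place of their Theorem 7.2.

### 4.3. *An estimator attaining the bound.*

By (2.1), every regime provides an unbiased estimating function for $\beta$, namely
$$\hat U_d(b)=\frac1n\sum_{i=1}^n(W_i^d-1)Y_i(b).$$
We use a finite family of stopped regimes.

Divide the stages into consecutive blocks $\mathcal B_1,\ldots,\mathcal B_K$, numbered backward so that $T\in\mathcal B_1$. Let $m_k=|\mathcal B_k|$ and $L_k=\Psi_{m_k}(u)$. Let $\mathcal N$ be an $n^{-1}$-net of the set of $s$-sparse vectors of norm at most $\omega$, contained in that set, with $|\mathcal N|\le(3\omega pn)^s$.

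For $t\in\mathcal B_k$ and $b,b'\in\mathcal N^T$, let $d(t,b,b')$ be the stopped regime whose window runs from $t$ to the end of $\mathcal B_k$. Until it stops, it assigns
$$A_t=I\{X_t^\top(b_t'-b_t)>0\},\qquad A_j=I(X_j^\top b_j'>0)\quad\text{for }j>t.$$
Let $\mathcal D_k$ collect these regimes, and set
$$\hat\beta=\arg\min_{b\in\mathcal N^T}\ \max_{k\le K}\ \max_{d\in\mathcal D_k}e^{-L_k/2}|\hat U_d(b)|.\tag{4.2}$$

**REMARK 4.2.** The ingredients have precedents. Thomas and Brunskill (2016) weight a few stages and use a model for the rest. Van der Laan and Petersen (2007) modify rules where treatment is improbable. Xie and Jiang (2021) build test functions from pairs of candidates.

Write
$$M_T=(\sqrt2\,aT\log T)^{2/3}.$$

**THEOREM 4.3.** *Assume Conditions 1–3 and $n\ge3$. There are choices of $u$ and the blocks, and a number $\Lambda_T\ge1$, all depending only on $(a,\omega,T)$ and the link, such that with probability at least $1-1/n$,*
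$$\max_t\|\hat\beta_t-\beta_t\|_2^2\le\Lambda_T\,\frac{s\log(pn)}n.$$
*For the logistic link, $\log\Lambda_T\le\{1+o(1)\}M_T$ as $T\to\infty$.*

**COROLLARY 4.1.** *Let $N=n/\{s\log(ep/s)\}\ge3$. Then*
$$\mathcal R_n\le(T\log n)^C\min\big\{1,\ \Lambda_T\rho_T(N),\ (\Lambda_T/N)^{1/2}\big\}.\tag{4.3}$$
*In particular, for fixed $T$ and up to powers of $\log n$, the minimax regret is*
$$N^{-1}e^{(T-1)a\sqrt{\log N}}\quad\text{(logistic)},\qquad N^{-\{1+(1+a^2)^{1-T}\}/2}\quad\text{(probit)}.$$

For fixed $T$, therefore, the coefficients can be estimated at the usual sparse rate, up to a logarithm. The additional loss arises when the estimated regime is put to use.

## 5. Minimax regret for a growing number of stages.

This section concerns the logistic link. The next result shows that the factor $\Lambda_T$ is needed.

**THEOREM 5.1.** *Let $p\ge3$ and $0<\delta<1$. For all $T$ larger than a constant depending on $(a,\delta)$, and all $n\le e^T$,*
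$$\mathcal R_n\ge c\min\Big\{1,\ \big(e^{(1-\delta)M_T}/n\big)^{1/2}\Big\}.$$

**COROLLARY 5.1.** *Let $n\to\infty$ with $p\ge3$, $s\log p=n^{o(1)}$ and $T=T_n\ge2$.*

a. *If $T/\sqrt{\log n}\to\tau\in[0,\infty]$ and $M_T=o(\log n)$, then*
$$\mathcal R_n=n^{-1/2-(1-a\tau)_+^2/2+o(1)}.$$

b. *If $M_T/\log n\to\mu\in(0,\infty)$, then*
$$\mathcal R_n=n^{-(1-\mu)_+/2+o(1)}.$$
*Moreover, $\mathcal R_n$ stays bounded away from zero if $\mu>1$.*

**REMARK 5.1.** There are two separate transitions. The margin condition ceases to improve the exponent at $T\approx\sqrt{\log n}/a$. The exponent then stays at $1/2$ until $T$ is of order $(\log n)^{3/2}/\log\log n$. On that scale it falls to zero, and consistency is lost at $\log n\approx M_T$.

## 6. Discussion.

### 6.1. *Restoring the fast rate.*

If Condition 4 holds under every $P^d$, the proof of Theorem 4.2 gives regret at most $(T\log N)^C/N$. For fixed $T$, strict positivity implies this stronger condition. The lower bounds show that regularity of the observed covariates, even exact normality at each stage, is no substitute for it.

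### 6.2. *Scope of the results.*

The estimator (4.2) uses the true propensity scores and an exhaustive search. We have not shown that the threshold $M_T$ can be reached with estimated scores or in polynomial time. Nor have we determined the powers of $\log n$ in Corollary 4.1. In the constructions for Theorems 4.1 and 5.1, $X_t$ contains only current covariates and the baselines are nonlinear. Theorem 3.1 has neither feature.

## APPENDIX: PROOFS

Put $\kappa=a/\sqrt2$, $\bar\Phi=1-\Phi$ and $\lambda(x)=-\log\bar\Phi(x)$. The usual Gaussian tail bounds give
$$x^2/2\le\lambda(x)\le x^2/2+\log(6x),\qquad x\ge1.$$
Let $q_m(\ell)=(\sqrt\ell-m\kappa)_+^2$ for the logistic link and $q_m(\ell)=(1+a^2)^{-m}\ell$ for the probit link. Then
$$\rho_T(N)=N^{-1/2}\exp\{-q_{T-1}(\tfrac12\log N)\}.$$
Each $q_m$ is nondecreasing and 1-Lipschitz, with $q_m(0)=0$. Hence $N^{-1}\le\rho_T(N)\le N^{-1/2}$, and $\rho_T(N')\le(N/N')\rho_T(N)$ for $1\le N'\le N$.

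### A.1. *Proof of Lemma 4.1.*

Outside $\mathcal E_j$, both treatments at stage $t_j$ have probability at least $\exp\{\Psi_{j-1}(u)-\Psi_j(u)\}$. Outside $\mathcal E_1\cup\cdots\cup\mathcal E_j$, the likelihood ratio accumulated through stage $t_j$ is therefore at most $e^{\Psi_j(u)-u}$.

The event $\mathcal E_j$ is determined before $A_{t_j}$ is assigned, and Condition 2 gives $P(\mathcal E_j)\le2e^{-\Psi_{j-1}(u)}$. Thus
$$P^d\Big(\mathcal E_j\setminus\bigcup_{i<j}\mathcal E_i\Big)\le e^{\Psi_{j-1}(u)-u}P(\mathcal E_j)\le2e^{-u}.$$
Summing proves the first claim. Splitting $\mathcal E$ according to whether some $\mathcal E_j$ occurs proves (4.1). For a stopped regime, all factors of $W^d$ from the stopping stage onward equal one, which proves the last claim. ∎

We record two consequences. For the logistic link, $-\log F(-y)=y+\log(1+e^{-y})$, so $\Psi(L)\le(\sqrt L+\kappa)^2$ for large $L$. For the probit link, $\Psi(L)\le(1+a^2)L+\log L$ for large $L$. Hence there is $u_0=u_0(a)\ge e$ such that, for $u\ge u_0$ and $m\le T$,
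$$\Psi_m(u)\le\begin{cases}(\sqrt u+m\kappa)^2,&\text{logistic},\\(1+a^2)^mu+C\log u,&\text{probit}.\end{cases}\tag{A.1}$$

In particular, $\Psi_T(u)\le T^Cu$. If $\|f\|_{\psi_2}\le1$, then (4.1) gives $P^d\{f^2>\Psi_T(u)\}\le(2T+2)e^{-u}$. So, for every regime $d$ and every $f$,
$$\|f\|_{\psi_2(P^d)}\le T^C\|f\|_{\psi_2}.\tag{A.2}$$
By (2.1), every regime has regret at most $T^C$.

### A.2. *Proof of Theorem 4.2.*

Let $d$ be the regime in the theorem and $f_t=X_t^\top(b_t-\beta_t)$. Under $P^d$, $\mu_t(\beta)>0$ implies $\mu_t(\beta)=|C_t|\le|f_t|$. For any $z>0$,
$$\mathrm E^d\mu_t(\beta)\le zP^d(|C_t|\le z)+\mathrm E^d\{|f_t|I(|f_t|>z)\}.$$
Take $z=T^C\sqrt{\log N/N}$ with $C$ large. By (A.2), the last term is at most $T^C/N\le T^C\rho_T(N)$.

Let $u=q_{T-1}(\frac12\log N)$, and suppose first that $u\ge u_0$. Then (A.1) gives $e^{\Psi_{T-1}(u)}\le\sqrt N(\log N)^C$. The law of $C_t$ depends only on the first $T-1$ rules, and $P(|C_t|\le z)\le2\omega z$. Applying (4.1) with $m=T-1$ gives
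$$P^d(|C_t|\le z)\le(T\log N)^Ce^{-u}.$$
If $u<u_0$, this holds trivially after increasing $C$. Summing over $t$ in (2.1) finishes the proof. ∎

### A.3. *A Gaussian construction.*

Define $g$ by
$$\bar\Phi\{g(x)\}=\int_x^\infty F(-ay)\,d\Phi(y).$$
By symmetry of $F$, the integral over $\mathbb R$ is $1/2$. Thus $g$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $g(x)>x$. Let $g_m$ be its $m$-fold composition.

Fix $2\le T_0\le T$ and let $G_1\sim N(0,1)$. For $t<T_0$, set
$$\pi_t=F(-aG_t),\qquad G_{t+1}=\begin{cases}g(G_t),&A_t=1,\\-g(-G_t),&A_t=0.\end{cases}$$
If $G_t$ is standard normal, then
$$P\{G_{t+1}>g(x)\}=P(A_t=1,G_t>x)=\bar\Phi\{g(x)\},$$
and the lower tail is symmetric. So every $G_t$ is standard normal under $P$. For $t<T_0$, let $X_t$ be $G_t$ padded with independent standard normals.

At stage $T_0$, let $\xi$ have an independent random sign and satisfy $2\Phi(|\xi|)-1=\bar\Phi(G_{T_0})$. Then $\xi\sim N(0,1)$. Since $2\Phi(\varepsilon)-1\ge\varepsilon/3$ for $0<\varepsilon\le1$,
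$$\bar\Phi(G_{T_0})\le\varepsilon/3\quad\Longrightarrow\quad|\xi|\le\varepsilon.\tag{A.3}$$
Let $X_{T_0}$ contain $\xi$ and a fresh independent vector $Z$, and put $\pi_{T_0}=1/2$. In each application we will choose $Y$ so that
$$C_t=G_t\quad(t<T_0),\qquad C_{T_0}=\xi+\theta^\top Z.\tag{A.4}$$

**LEMMA A.1.** *For $\ell\ge1$ and $1\le m<T$, there is $x\ge1$ such that $\bar\Phi\{g_m(x)\}\le e^{-\ell}$ and*
$$\lambda(x)\le q_m(\ell)+\begin{cases}C\min(m,\sqrt\ell),&\text{logistic},\\C\log(2\ell),&\text{probit}.\end{cases}$$
*For the logistic link with $m\ge2\sqrt\ell/\kappa$, one can take $\lambda(x)\le C$.*

PROOF. Write $x_j=g_j(x)$ and $\lambda_j=\lambda(x_j)$, with $x_0=x$. Both sequences increase. The definition of $g$ gives
$$\lambda_{j+1}\ge\lambda_j-\log F(-ax_j).$$

For the logistic link, $-\log F(-ax_j)\ge ax_j\ge a(\sqrt{2\lambda_j}-2)$. Hence $\sqrt{\lambda_{j+1}}\ge\sqrt{\lambda_j}+\kappa-c_1/\sqrt{\lambda_j}$ for some $c_1=c_1(a)$, and
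$$\sqrt{\lambda_m}\ge\sqrt{\lambda_0}+m\kappa-c_1m/\sqrt{\lambda_0}.$$
Choose $u_1\ge\lambda(1)$ with $c_1/\sqrt{u_1}\le\kappa/2$. If $m\ge2\sqrt\ell/\kappa$, then $\lambda_0=u_1$ suffices. Otherwise take $\lambda_0=q_m(\ell)+2c_1m+u_1$. Then $\sqrt{\lambda_0}-\sqrt{q_m(\ell)}\ge c_1m/\sqrt{\lambda_0}$, so $\sqrt{\lambda_m}\ge\sqrt{q_m(\ell)}+m\kappa\ge\sqrt\ell$.

For the probit link,
$$\lambda_{j+1}\ge\lambda_j+a^2x_j^2/2\ge(1+a^2)\lambda_j-c_2\log(2\lambda_j)$$
for some $c_2=c_2(a)$. Take $\lambda_0=q_m(\ell)+c_2m\log(2\ell)+\lambda(1)$. If $\lambda_m<\ell$, then every $\lambda_j<\ell$. Iteration then gives $\lambda_m\ge(1+a^2)^m\{\lambda_0-c_2m\log(2\ell)\}\ge\ell$, a contradiction. ∎

**LEMMA A.2.** *Consider two laws built as above and satisfying (A.4), with parameters $\theta$ and $\theta'$ and the same covariate transitions. Suppose $0<\varepsilon\le1$, $x\ge1$ and $\bar\Phi\{g_{T_0-1}(x)\}\le\varepsilon/3$. Every regime satisfies*
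$$\operatorname{Reg}_\theta(d)+\operatorname{Reg}_{\theta'}(d)\ge\varepsilon\,\bar\Phi(x)\,P(\theta^\top Z\ge2\varepsilon,\ \theta'^\top Z\le-2\varepsilon).$$

PROOF. Under $d$, the two laws give the same distribution to $(H_{T_0},A_{T_0})$. Consider a patient with $G_1>x$. If treatment is first withheld at a stage $t<T_0$, then $\mu_t(\beta)=G_t\ge1\ge\varepsilon$.

Otherwise $G_{T_0}>g_{T_0-1}(x)$, so $|\xi|\le\varepsilon$ by (A.3). On the stated event for $Z$, which is independent of the past, the two contrasts have opposite signs and absolute values at least $\varepsilon$. Either treatment then loses at least $\varepsilon$ under one of the laws. Apply (2.1). ∎

We use the usual reduction to testing. Suppose the regrets under any two members of a finite family always sum to at least $\Delta$. Given $\hat d$, select the member under which its regret is smallest. Whenever this selection is wrong, the true regret is at least $\Delta/2$. If every test has worst-case error at least $1/5$, the worst-case expected regret is therefore at least $\Delta/10$. For two laws, Pinsker's inequality supplies this error bound whenever the Kullback–Leibler divergence satisfies $n\,\mathrm{KL}\le1/2$.

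### A.4. *Proof of Theorem 3.1.*

For (a) and (b), use Section A.3 with $T_0=2$, $X_1=G_1$ and $Z$ a random sign.

For (c), let $\pi_1=1/2$ when $X_1\le1$ and $\pi_1=e^{-n}$ otherwise. Let $\xi$ be an independent standard normal. Let $Z$ have an independent random sign, with $|Z|=\sqrt n$ on $\{X_1>1,A_1=1\}$ and $|Z|=1$ elsewhere. That event has probability at most $e^{-n}$, so $\|Z\|_{\psi_2}$ is bounded and $\mathrm EZ^2\le2$.

In all cases take $\pi_2=1/2$ and $\theta=\pm1/(2\sqrt n)$. With independent standard normal errors $\epsilon'$ and $\epsilon$, define
$$B=A_1X_1-\tfrac12\{(\xi+\theta Z)_++(\xi-\theta Z)_+\}+\epsilon',$$
$$X_2=(X_1,A_1,\xi,Z,B)^\top,\qquad Y=B+A_2(\xi+\theta Z)+\epsilon.$$
The variable $B$ does not depend on the sign of $\theta$. We have $h_2=B$ and $C_2=\xi+\theta Z$. Conditional symmetry of $Z$ gives $\mathrm E(V_2\mid X_1,A_1)=A_1X_1$, so $h_1=0$ and $C_1=X_1$.

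Both contrasts have bounded densities because $X_1$ and $\xi$ are standard normal and $\xi$ is independent of $Z$. All coordinates of $X_2$, and $Y$, are uniformly sub-Gaussian. The second-moment matrix of $(X_1,A_1)$ is uniformly nonsingular. The variables $\xi$ and $Z$ have independent signs, and $B$ contains independent noise. Hence Condition 1 holds.

The divergence between the two laws is $\theta^2\mathrm EZ^2\le1/(2n)$. Cases (a) and (b) now follow from Lemmas A.1 and A.2, with $m=1$, $\varepsilon=|\theta|/2$ and $\ell=\log(3/\varepsilon)$.

In case (c), withholding treatment when $X_1>1$ loses at least 1. Giving it makes $|\theta Z|=1/2$. On $\{|\xi|\le1/4\}$, either second-stage treatment then loses at least $1/4$ under one of the laws. The two regrets thus sum to at least a positive constant. ∎

### A.5. *Proof of Theorem 4.1.*

Use Section A.3 with $T_0=T$, $Z\sim N(0,I_{p-1})$ and $X_T=(\xi,Z^\top)^\top$. Let $\beta_t$ be the first coordinate vector for $t<T$, let $\beta_T=(1,\theta^\top)^\top$, and put
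$$Y=-\sum_{t=1}^T\mu_t(\beta)+\epsilon,$$
with independent standard normal $\epsilon$. The minimum of $\mu_t(\beta)$ over $A_t$ is zero, so backward induction gives $V_t=-\sum_{j<t}\mu_j(\beta)$ and (A.4). Conditions 1–4 hold whenever $\theta$ is $(s-1)$-sparse and $\|\theta\|_2\le1$. The divergence from the law with $\theta=0$ is at most $\|\theta\|_2^2/2$.

Let $k=s-1$, and consider the vectors in $\mathbb R^{p-1}$ with exactly $k$ nonzero entries, each $\pm k^{-1/2}$. A uniformly chosen one has inner product above $1/2$ with a given one with probability at most
$$\min\big[e^{-k/8},\ 2^k\{k/(p-1)\}^{k/2}\big].$$
The first bound is Hoeffding's inequality for the signs. The second bounds the chance that the supports share more than $k/2$ elements. Greedy selection gives a set $\Theta$ with pairwise inner products at most $1/2$, $|\Theta|\ge2$ and $\log|\Theta|\ge cs\log(ep/s)$.

Let $\theta$ range over $\varepsilon\Theta$, where $\varepsilon=c_3N^{-1/2}$. Choose the absolute constant $c_3\le1$ so that $n\varepsilon^2/2\le\frac18\log|\Theta|$. Every test has worst-case error at least $1/5$, by Fano's inequality if $|\Theta|\ge4$ and by Pinsker's inequality otherwise.

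The probability in Lemma A.2 is bounded below, since it involves two normal variables of variance $\varepsilon^2$ and correlation at most $1/2$. Thus $\mathcal R_n\ge c\varepsilon\bar\Phi(x)$. Apply Lemma A.1 with $m=T-1$ and $\ell=\log(3/\varepsilon)=\frac12\log N+O(1)$, and use the Lipschitz property of $q_m$. ∎

### A.6. *Proofs of Theorem 4.3 and Corollary 4.1.*

Let $\bar m=\max_km_k$, $\bar L=\max_kL_k$ and $v=Ts\log(pn)$. We will choose $u\ge u_0$ and the blocks so that
$$\bar m^3\bar Le^{-u}\le c_4,\tag{A.5}$$
where $c_4=c_4(\omega)$ is sufficiently small. We may assume $n\ge e^{\bar L}v$. Otherwise the trivial bound $\|\hat\beta_t-\beta_t\|_2^2\le4\omega^2e^{\bar L}v/n$ suffices for the choices in Step 3.

*Step 1: concentration.* Let $d\in\mathcal D_k$, so that $W^d\le e^{L_k}$. If $\|f\|_{\psi_2}\le1$, then $P^d(|f|>x)\le2e^{L_k-x^2}$. Hence, for every $f$,
$$\|f\|_{\psi_2(P^d)}\le C\sqrt{\bar L}\,\|f\|_{\psi_2}.\tag{A.6}$$
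For $b\in\mathcal N^T$ we have $\|Y(b)\|_{\psi_2}\le CT$. For integers $j\ge2$, it follows that
$$\mathrm E|W^dY(b)|^j\le e^{(j-1)L_k}\,\mathrm E^d|Y(b)|^j\le j!\,e^{(j-1)L_k}(CT\sqrt{\bar L})^j.$$
The final bound also holds with $W^d$ replaced by 1.

Write $U_d=\mathrm E\hat U_d$. There are at most $T|\mathcal N|^{3T}\le e^{Cv}$ pairs $(d,b)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy
$$|\hat U_d(b)-U_d(b)|\le CT\sqrt{\bar L}\Big\{\sqrt{e^{L_k}v/n}+e^{L_k}v/n\Big\}\le\vartheta e^{L_k/2},$$
where $\vartheta=CT\sqrt{\bar Lv/n}$.

Let $b^\circ\in\mathcal N^T$ be within $1/n$ of $\beta$ at every stage. Since $U_d(\beta)=0$, (A.6) gives $|U_d(b^\circ)|\le\vartheta$. The objective in (4.2) is thus at most $2\vartheta$ at $b^\circ$, and hence at $\hat\beta$. Consequently,
$$|U_d(\hat\beta)-U_d(b^\circ)|\le4\vartheta e^{L_k/2},\qquad d\in\mathcal D_k.\tag{A.7}$$

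*Step 2: propagation between blocks.* Put $\delta_j=\hat\beta_j-b_j^\circ$ and $\Delta_j=\mu_j(\hat\beta)-\mu_j(b^\circ)$. Let $D_k$ be the sum of $\|\delta_j\|_2$ over $\mathcal B_1\cup\cdots\cup\mathcal B_k$, with $D_0=0$.

Fix $t\in\mathcal B_k$. Let $\mathrm E^+$ and $\mathrm E^-$ refer to $d(t,\hat\beta,b^\circ)$ and $d(t,b^\circ,\hat\beta)$, respectively. By (A.7),
$$\sum_{j=1}^T(\mathrm E^+\Delta_j-\mathrm E^-\Delta_j)\le8\vartheta e^{L_k/2}.$$
We bound each summand from below.

- For $j<t$, it is zero.
- For $j=t$, it equals $\mathrm E\{|X_t^\top\delta_t|I(\mathcal E_1^c)\}$. Condition 1 and the inequality $\mathrm E|f|\ge(\mathrm Ef^2)^{3/2}/(\mathrm Ef^4)^{1/2}$ give $\mathrm E|X_t^\top\delta_t|\ge2c\|\delta_t\|_2$. The contribution of $\mathcal E_1$ is at most $Ce^{-u/2}\|\delta_t\|_2$. By (A.5), the summand is at least $c\|\delta_t\|_2$.
- For $j>t$ in $\mathcal B_k$, the first regime has $\mu_j(b^\circ)=0$, and so $\Delta_j\ge0$, unless it has stopped. Likewise, the second has $\Delta_j\le0$ unless it has stopped. Lemma 4.1, (A.6) and Cauchy–Schwarz bound the summand below by $-C(\bar L\bar me^{-u})^{1/2}\|\delta_j\|_2$.
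- For $j$ after $\mathcal B_k$, it is at least $-C\sqrt{\bar L}\|\delta_j\|_2$ by (A.6).

Together these give
$$c\|\delta_t\|_2\le8\vartheta e^{L_k/2}+C\sqrt{\bar L}\,D_{k-1}+C(\bar L\bar me^{-u})^{1/2}(D_k-D_{k-1}).$$
Sum over $t\in\mathcal B_k$ and absorb the last term using (A.5). With $\Gamma=C\bar m\sqrt{\bar L}$, we obtain $D_k\le\Gamma(D_{k-1}+\vartheta e^{L_k/2})$. Therefore
$$\max_t\|\hat\beta_t-\beta_t\|_2\le\frac1n+\vartheta\sum_{k=1}^K\Gamma^{K-k+1}e^{L_k/2}.\tag{A.8}$$

*Step 3: choice of blocks.* For either link, blocks of length one and a large constant $u$ satisfy (A.5), by (A.1). This proves the first assertion.

For the logistic link and large $T$, take
$$u=6\log T,\qquad\gamma=\tfrac43\log T+2\log\log T,\qquad m_k=\lceil\sqrt{k\gamma}/\kappa\rceil.$$
Use the fewest blocks that cover all stages, shortening $\mathcal B_K$ if necessary. Then $\frac23(K-1)^{3/2}\sqrt\gamma\le\kappa T$, so
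$$K\gamma\le(\tfrac32\kappa T\gamma)^{2/3}+\gamma=\{1+o(1)\}M_T.$$
By (A.1), uniformly in $k$,
$$L_k\le(\sqrt{k\gamma}+\sqrt u+\kappa)^2\le k\gamma+o(M_T).$$
Also $\bar m=O(\sqrt{M_T})$. Hence (A.5) holds, and $\Gamma^2=O\{(T\log T)^{4/3}\}\le e^\gamma$ for large $T$. Every term of the sum in (A.8) is at most $\exp\{M_T/2+o(M_T)\}$. The remaining factors that depend on $T$ are polynomial, which proves the second assertion. ∎

For Corollary 4.1, let $N'=n/\{\Lambda_Ts\log(pn)\}$, so that $1\le N/N'\le3\Lambda_T\log n$. If $N'\ge3$, Theorems 4.2 and 4.3 bound the expected regret by $(T\log n)^C\rho_T(N')+T^C/n$. The regret is also always at most $T^C$, which covers $N'<3$. The properties of $\rho_T$ listed at the start of the Appendix give (4.3). Theorem 4.1 gives the matching lower bounds. ∎

### A.7. *Proofs of Theorem 5.1 and Corollary 5.1.*

We append to the Gaussian construction a sequence of stages that cancel nearly all the information about $\theta$. Throughout, $T$ is large and
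$$R=\lceil T^{1/3}/\log T\rceil,\qquad\nu=\lceil T^{1/3}/\log^2T\rceil.$$
The first step is to make it very unlikely that a patient is treated at almost every stage.

**LEMMA A.3.** *There is $a'=a-o(1)$ with the following property. For $1\le L\le T$, one can generate scalar covariates $x_t$ and treatments with $\pi_t=F(-ax_t)$ over a deterministic number of stages, at most $\sqrt{2L}/a'+CT^{1/3}$, such that:*

1. *$P(|x_t|>y)\le2e^{-y^2/2}$ for all $y>0$;*
2. *on an event determined by the past and of probability at least $1/2$, $x_t$ is a fresh random sign;*
3. *the probability of fewer than $2\nu$ untreated stages is at most $e^{-L}$.*

PROOF. Use rounds $0,1,2,\ldots$ of $R$ stages each. A patient is *flagged* in round $j\ge1$ if she had fewer than $2\nu$ untreated stages in each earlier round. Flagged patients have $x_t=z_j$. All others, including everyone in round 0, receive fresh random signs. Here
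$$z_1=\sqrt R/2,\qquad a'=a(1-2\nu/R)-1/z_1,\qquad z_{j+1}^2=z_j^2+2a'Rz_j.$$

Treatments in round 0 are independent fair coins, and $2\nu\le R/4$. By Hoeffding's inequality, the probability of being flagged in round 1 is at most $e^{-R/8}=e^{-z_1^2/2}$. A patient flagged in round $j$ remains flagged with probability at most
$$2^RF(-az_j)^{R-2\nu}\le\exp\{R-az_j(R-2\nu)\}\le e^{-a'Rz_j}.$$
By induction, the probability of being flagged in round $j$ is at most $e^{-z_j^2/2}$. This proves property 2, and property 1 for $y\ge1$. For $y<1$, property 1 is trivial.

Run rounds $0,\ldots,J-1$, where $J\ge1$ is the first index with $z_J^2\ge2L$. Then property 3 holds.

To bound $J$, put $y_j=z_j/(a'R)$ and $w=y_{j+1}/y_j>1$. The recursion gives $y_{j+1}-y_j=2/(w+1)$. Since $\log w\ge(w-1)/(w+1)$, the quantity $y_j+\log y_j$ increases by at least one in each round. If $J\ge2$, then $z_{J-1}<\sqrt{2L}$, so
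$$J\le2+\frac{\sqrt{2L}}{a'R}+\log\frac{\sqrt{2L}}{z_1}.$$
Multiplying by $R$ gives the stated length. ∎

Call this sequence of stages a *sweep of level $L$*, and say that it *fails* if it has fewer than $2\nu$ untreated stages.

*Step 1: the schedule.* Let $\gamma=4\log\nu=\{4/3+o(1)\}\log T$ and $K=\lfloor(1-\delta/2)M_T/\gamma\rfloor$. Run phases $k=K,K-1,\ldots,1$ in this order. Phase $k$ consists of a preliminary sweep of level $\nu^2$ followed by a main sweep of level $k\gamma$. All sweeps are independent. Their total length is at most
$$\frac{2\sqrt2}{3a'\gamma}\{(K+1)\gamma\}^{3/2}+CKT^{1/3}=\{(1-\delta/2)^{3/2}+o(1)\}T.$$
Place them at the end of the study. The number $T_0$ of preceding stages is then at least $\delta T/2$. On these stages use Section A.3, independently of the sweeps, with $Z$ a random sign.

*Step 2: cancellation.* Set $r_{T_0+1}=1$ and
$$r_{t+1}=r_t-(1-A_t)w_t,\qquad t>T_0.$$
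The step $w_t$ has the sign of $r_t$, with zero counted as positive. To specify its size in phase $k$, let $\eta_k=\nu^{-2(K-k)}$.

- In the preliminary sweep, $|w_t|=\eta_k/\nu$.
- In the main sweep, $|w_t|=\eta_k/\nu$ if the preliminary sweep of this phase failed and $|r_t|>\eta_k/\nu$. Otherwise $|w_t|=\eta_k/\nu^2$.

An untreated stage gives $|r_{t+1}|\le\max(|r_t|-|w_t|,|w_t|)$. Suppose $|r_t|\le\eta_k$ at the start of phase $k$. All later steps are smaller than $\eta_k$, so this bound persists to the end of the study.

If the preliminary sweep succeeds, it brings $|r_t|$ to at most $\eta_k/\nu$. If it fails, at most $\nu$ untreated stages of the main sweep do so. From then on the small step is used, and at most $\nu$ further untreated stages bring $|r_t|$ to at most $\eta_k/\nu^2=\eta_{k-1}$. That bound persists through the phase. Thus a successful main sweep always ends with $|r_t|\le\eta_{k-1}$.

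Separating according to the first main sweep that fails, and using $\eta_k^2=e^{-(K-k)\gamma}$, we get
$$\mathrm Er_{T+1}^2\le\eta_0^2+\sum_{k=1}^K\eta_k^2e^{-k\gamma}=(K+1)e^{-K\gamma}\le e^{-(1-\delta)M_T}.\tag{A.9}$$

Let $\tilde w_t=w_t/(\mathrm Ew_t^2)^{1/2}$. Always $|\tilde w_t|\le\nu$, and $|\tilde w_t|\le1$ outside an event of probability at most $e^{-\nu^2}$. Hence $\mathrm E\exp(\tilde w_t^2)\le e+1$ and $\|\tilde w_t\|_{\psi_2}\le2$.

*Step 3: the two laws.* Let $\chi=(2A_{T_0}-1)Z$, and let the $\zeta_t$ be independent and uniform on $[1,2]$. For $t>T_0$, take $X_t=(x_t,\zeta_t,\chi\tilde w_t)^\top$. Pad all covariate vectors to dimension $p$. Set
$$\varepsilon=\tfrac12\min\big\{1,(e^{(1-\delta)M_T}/n)^{1/2}\big\},\qquad\theta=\pm2\varepsilon.$$
With independent standard normal $\epsilon$, define
$$\begin{aligned}Y={}&-\sum_{t<T_0}\{(G_t)_+-A_tG_t\}+(A_{T_0}-\tfrac12)(\xi+\theta Z)-\tfrac12\max(|\xi|,|\theta|)\\&-\sum_{t>T_0}(1-A_t)\big(\zeta_t+\tfrac12\theta\chi w_t\big)+\epsilon.\end{aligned}$$

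Backward induction gives $C_t=\zeta_t+\theta\chi w_t/2>0$ for $t>T_0$, and $C_{T_0}=\xi+\theta Z$. Averaging $|\xi+\theta Z|$ over $Z$ gives $\max(|\xi|,|\theta|)$. The optimized contribution of stage $T_0$ therefore has conditional mean zero, and (A.4) follows.

The contrasts are 2-sparse, with bounded coefficients and densities, and $\|Y\|_{\psi_2}$ is at most an absolute constant times $T$. For $t>T_0$, Condition 2 is property 1 of Lemma A.3. Each of the three coordinates of $X_t$ is uniformly sub-Gaussian. Property 2 gives $\mathrm E(v_1x_t+v_2\zeta_t)^2\ge(v_1^2+v_2^2)/2$. The third coordinate has unit second moment and is orthogonal to the others, because $\chi$ is an independent sign. So both laws satisfy Conditions 1–4.

The laws differ only through the term $\theta\chi r_{T+1}/2$ in the mean of $Y$. By (A.9),
$$n\,\mathrm{KL}=2n\varepsilon^2\,\mathrm Er_{T+1}^2\le1/2.$$
Since $n\le e^T$, we have $\ell=\log(3/\varepsilon)\le T/2+\log6$. Hence $T_0-1\ge2\sqrt\ell/\kappa$ for large $T$. The last part of Lemma A.1 and Lemma A.2 show that the two regrets always sum to at least $c\varepsilon$. This proves Theorem 5.1. ∎

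For Corollary 5.1, note that $N=n^{1-o(1)}$ and $(T\log n)^C=n^{o(1)}$ in both cases. In case (a), $\Lambda_T=n^{o(1)}$, so Theorem 4.1 and (4.3) give $\mathcal R_n=n^{o(1)}\rho_T(N)$. In case (b), $\Lambda_T\le n^{\mu+o(1)}$, and $n\le e^T$ eventually because $M_T=o(T)$. The upper bound follows from (4.3). The lower bounds follow from Theorem 5.1 with $\delta$ arbitrarily small. ∎

## REFERENCES

AUDIBERT, J.-Y. and TSYBAKOV, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

D'AMOUR, A., DING, P., FELLER, A., LEI, L. and SEKHON, J. (2021). Overlap in observational studies with high-dimensional covariates. *J. Econometrics* **221** 644–654.

HU, Y., KALLUS, N. and UEHARA, M. (2021). Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.

JIN, Y., REN, Z., YANG, Z. and WANG, Z. (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

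KHAN, S. and TAMER, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78** 2021–2042.

KPOTUFE, S. and MARTINET, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* **49** 3299–3323.

LEWIS, G. and SYRGKANIS, V. (2020). Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

MOU, W., DING, P., WAINWRIGHT, M. J. and BARTLETT, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

MURPHY, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. Ser. B* **65** 331–366.

QIAN, M. and MURPHY, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* **39** 1180–1210.

ROBINS, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics* 189–326. Springer, New York.

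SAKAGUCHI, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

SHI, C., FAN, A., SONG, R. and LU, W. (2018). High-dimensional *A*-learning for optimal dynamic treatment regimes. *Ann. Statist.* **46** 925–957.

THOMAS, P. S. and BRUNSKILL, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. In *Proceedings of the 33rd International Conference on Machine Learning*.

VAN DER LAAN, M. J. and PETERSEN, M. L. (2007). Causal effect models for realistic individualized treatment and intention to treat rules. *Int. J. Biostat.* **3** Article 3.

WANG, R., FOSTER, D. P. and KAKADE, S. M. (2020). What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895.

XIE, T. and JIANG, N. (2021). Batch value-function approximation with only realizability. In *Proceedings of the 38th International Conference on Machine Learning*.
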